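# Learning Genetic Circuit Modules When the Composition Map Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic modules in the same cell are coupled through shared resources. Wang, Sontag, and Del Vecchio showed that, for a single resource with a known sharing law, the modules' input/output functions can be identified by varying one input at a time. We show that the sharing law need not be known. We allow each output to be a module's activity divided by a product of nonnegative powers of positive polynomials, whose number, degrees, coefficients, and exponents are all unknown. In this class, a module is identifiable from one-at-a-time data, up to its unit, if and only if some other output responds to its input. Two measured outputs then suffice. For binding polynomials whose product has degree at most $D$ in each variable, any $7D^2$ distinct activity levels, including a reference level, determine the composition map along the module's axis. Recovery is then Hölder stable, and it is Lipschitz stable under an explicit condition satisfied by the single-resource model. The Hölder exponent cannot exceed $1/D$ in general. For affine binding polynomials, we also show how to predict the output on all input combinations.

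## I. Introduction

The response of a genetic module changes when other modules draw on the same cellular resources [2], [3]. Thus, even with a separate reporter for each module, no measured signal equals a module's own input/output function. Recovering these functions is a prerequisite for reusing the modules in other circuits.

Wang, Sontag, and Del Vecchio [1] formalized this problem as *modular identifiability*. They studied the model

$$
Y_k=\frac{\vartheta_kF_k(u_k)}{1+\sum_{j=1}^nF_j(u_j)},\qquad k=1,\dots,n, \tag{1}
$$

which describes competition for one pool of ribosomes. Their main theorem states that the functions $F_k$ and gains $\vartheta_k$ are determined by varying one input at a time. They prove it for $n=2$ and note that larger $n$ is similar. Their second theorem gives continuity of the recovery, without a rate. They leave more general context effects and measurement noise open.

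The form (1) is a strong piece of prior knowledge. A circuit may load several resources [4], and different modules may use different pools [5]. The outputs then have different denominators. If these are unknown, it is unclear whether a nonlinearity in the data belongs to a module or to the composition map.

In this paper, we separate the two without knowing the denominators. Theorem 1 gives a necessary and sufficient condition for identifiability, with no bound on the number or complexity of the resources. For binding polynomials of bounded degree, Theorem 2 reduces the data to finitely many experiments and Theorem 3 gives error rates. Proposition 2 shows that the degree bound, which uniqueness does not need, is necessary for stability. Theorem 4 treats prediction outside the training set.

**Related Work.** The closest result is [1], from which we take the uni-modular input set and the notion of identifiability. The linear relations among the outputs of (1) are the isocost lines of [2]. Identifiability of nonlinear networks has been studied in static [6] and continuous-time [7] settings, with signals added along a known graph. Unknown functions and observation maps in differential equations are treated in [8], [9]. Additive regression with an unknown link [10] also has unknown inner and outer functions, but its inputs vary jointly. The bound of [11] on the number of experiments concerns generic experiments and finitely many parameters. Our bound holds for every choice of distinct activity levels, with nonparametric modules.

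We use several classical ideas. Logarithmic slopes turn products of real powers into algebraic objects, as with the logarithmic Gauss map [12]. We count intersections by combining Rolle's and Bézout's theorems, following Khovanskii [13]. Our instability example uses moment matching, as do lower bounds for finite mixtures [14].

## II. Problem Formulation

Consider a system $\Sigma$ with $n\ge2$ modules. Module $i$ has input $u_i$ in a compact interval $U_i$ and unmeasured activity $y_i=f_i(u_i)$. The measured output is $Y=G(y)$, where

$$
G_k(y)=\theta_k\,y_k\prod_{r=1}^R P_r(y)^{-\nu_{rk}},\qquad k=1,\dots,n. \tag{2}
$$

Here $\theta_k>0$, the exponents $\nu_{rk}\ge0$ are real, and each $P_r$ is a real polynomial that is positive on $[0,\infty)^n$. All of these, as well as $R$, are unknown. We write $\nu_r=(\nu_{r1},\dots,\nu_{rn})$. The class includes $G_k(y)=y_k/P_k(y)$ with unrelated denominators $P_1,\dots,P_n$.

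Fix a reference input $u^*$ and put $Y^*=Y(u^*)$. Following [1], the uni-modular input set is

$$
\mathcal U=\bigcup_{i=1}^n\mathcal U_i,\qquad
\mathcal U_i=\{u: u_i\in U_i,\ u_j=u_j^*\text{ for }j\ne i\}.
$$

The class (2) is invariant under rescaling any $y_i$, so the unit of each activity is arbitrary. We measure activities relative to the reference input.

**Assumption 1.** Each $f_i:U_i\to[0,\infty)$ is continuous and non-constant, and $f_i(u_i^*)=1$.

Throughout, $\Sigma$ and every candidate system $\hat\Sigma$ have the form (2) and satisfy Assumption 1. Hats denote quantities belonging to $\hat\Sigma$.

**Definition 1.** Module $i$ is *identifiable* on $\mathcal U$ if every $\hat\Sigma$ with $\hat Y=Y$ on $\mathcal U$ has $\hat f_i=f_i$. The system is *modularly identifiable* if all its modules are identifiable.

**Definition 2.** Output $k\ne i$ *senses* module $i$ if $Y_k$ is non-constant on $\mathcal U_i$.

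Whether a module is sensed can be read directly from the data.

## III. Model Structure Derivation

We indicate how (2) arises with several resources. As in [1], suppose that only free transcripts decay and that translation does not consume them. At steady state, the free transcript concentration $y_j$ is then proportional to the transcription rate of module $j$, so it depends only on $u_j$.

Let resource $r$ have finitely many binding states. At binding equilibrium, a state carrying $m_j$ transcripts of each module $j$ has concentration proportional to $[\mathrm{Res}_r]\prod_jy_j^{m_j}$, where $[\mathrm{Res}_r]$ is the free concentration. Summing over the states gives the conservation law

$$
[\mathrm{Res}_r]_{\rm total}=[\mathrm{Res}_r]\,P_r(y).
$$

The *binding polynomial* $P_r$ has nonnegative coefficients and a positive constant term. Constant host demand is absorbed into its coefficients.

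Suppose that protein $k$ decays linearly and is produced at a rate proportional to $y_k\prod_r[\mathrm{Res}_r]^{\nu_{rk}}$. Its steady state is then (2). Integer exponents correspond to mass action, with complexes of several resource molecules assumed too short-lived to enter the conservation laws. Real exponents allow general power-law kinetics.

### A. Modular Identifiability for One Known Resource

In (1), put $A_j=F_j(u_j^*)$, $f_j=F_j/A_j$, and $c_j=A_j/(1+\sum_lA_l)$. With $\mathbf 1=(1,\dots,1)$, the model becomes

$$
G_k(y)=\frac{Y_k^*\,y_k}{1+c\cdot(y-\mathbf 1)}. \tag{3}
$$

For positive $A_j$ and $\vartheta_j$, this is an instance of (2) with $c_j>0$ and $\sum_jc_j<1$. The original constants are

$$
A_j=\frac{c_j}{1-\sum_lc_l},\qquad \vartheta_j=\frac{Y_j^*}{c_j}. \tag{4}
$$

**Proposition 1.** *In model (3), for $k\ne i$ and $u\in\mathcal U_i$,*

$$
f_i(u_i)=\frac{Y_i/Y_i^*}{Y_k/Y_k^*},\qquad
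c_i\,\big(f_i(u_i)-1\big)=\frac{Y_k^*}{Y_k}-1. \tag{5}
$$

*Proof.* On $\mathcal U_i$, we have $Y_k^*/Y_k=1+c_i(f_i-1)$ and $Y_i/Y_i^*=f_i\,Y_k/Y_k^*$. ∎

Equations (4) and (5) recover the conclusion of [1, Theorem 1] for every $n$. They remain valid for the signed functions allowed there, provided $A_j,\vartheta_j\ne0$.

### B. Example

The cancellation in (5) needs a common denominator. Consider instead

$$
G_1=\frac{y_1}{1+y_1+y_2},\qquad
G_2=\frac{y_2}{(1+y_1+y_2)(1+2y_1+y_2)}. \tag{6}
$$

The first formula in (5) now returns $f_1(1+f_1)/2$ in place of $f_1$. Overlooking the second resource therefore changes the shape of the recovered module.

### C. The Sign of the Exponents

If negative $\nu_{rk}$ were allowed, no module would be identifiable. To see this, take a small $\epsilon>0$ and substitute

$$
y_i=\frac{(1+\epsilon)\hat y_i}{1+\epsilon\hat y_i},\qquad
\hat f_i=\frac{f_i}{1+\epsilon-\epsilon f_i}.
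$$

Clearing denominators in the $P_r$ gives a map of the form (2), except that the new factor $1+\epsilon\hat y_i$ may have exponents of either sign. The outputs are unchanged at every input, while $\hat f_i\ne f_i$.

## IV. Case of Unknown Resources

Fix a module $i$. Let $\Gamma(s)$ and $p_r(s)$ be the restrictions of $G$ and $P_r$ to the axis $y_i=s$, $y_j=1$ for $j\ne i$. Thus $Y=\Gamma(f_i(u_i))$ on $\mathcal U_i$.

For $s>0$, put $\gamma=\log\Gamma$, componentwise. With $\mathbf e_i$ the $i$th unit vector,

$$
\gamma'(s)=\frac{\mathbf e_i}{s}-\sum_\xi\frac{\mu_\xi}{s-\xi},
\qquad
\mu_\xi=\sum_r(\operatorname{ord}_\xi p_r)\,\nu_r\in[0,\infty)^n. \tag{7}
$$

The sum runs over the complex roots of the $p_r$, none of which lies in $[0,\infty)$. For a fixed $k\ne i$, define

$$
x=-\gamma_k,\qquad z=\gamma_i,\qquad q=\sum_\xi\mu_{\xi k}.
$$

Since $f_i(U_i)$ is a nondegenerate interval, output $k$ senses module $i$ exactly when $q>0$. In that case the slope

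$$
\rho=z'/x'
$$

is a rational function. It has a pole at $0$, so it is non-constant.

### A. Modular Identifiability

The following is the main result. The idea is that the data trace an arc of the curve $(x,z)$, and the signs of the residues in (7) locate the zeros and poles of the hidden parameter $s$.

**Theorem 1.** *Module $i$ is identifiable on $\mathcal U$ if and only if some output senses it. If output $k$ senses it, then*

$$
\hat Y_i=Y_i\ \text{ and }\ \hat Y_k=Y_k\ \text{ on }\mathcal U_i
\quad\Longrightarrow\quad \hat f_i=f_i.
$$

*In that case, $\hat\Gamma_j=\Gamma_j$ on $[0,\infty)$ for every $j$ such that $\hat Y_j=Y_j$ on $\mathcal U_i$.*

We first prove a local statement. Put $\lambda=\Gamma_i'(0)/\hat\Gamma_i'(0)>0$.

**Lemma 1.** *Let $q>0$. Let $h$ be a positive analytic function on an open interval in $(0,\infty)$, with $\hat x\circ h=x$ and $\hat z\circ h=z$. Then $h(s)=\lambda s$.*

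*Proof.* Since $x$ is non-constant, so are $h$ and $\hat x$. In particular, $\hat q>0$. Differentiating the two identities and dividing gives

$$
\hat\rho(h(s))=\rho(s).
$$

As $\hat\rho$ is a non-constant rational function, $h$ is algebraic. Let $X$ be its compact connected Riemann surface [15, §8]. Both $s$ and $h$ are non-constant meromorphic functions on $X$. By the identity theorem, the following equalities of meromorphic differentials hold on all of $X$:

$$
\omega:=x'(s)\,ds=\hat x'(h)\,dh,\qquad
\chi:=z'(s)\,ds=\hat z'(h)\,dh.
$$

At a point where $s:X\to\mathbb P^1$ has local degree $d$, equation (7) gives these residues:

| Value of $s$ | $\operatorname{res}\omega$ | $\operatorname{res}\chi$ |
|---|---|---|
| $0$ | $0$ | $d$ |
| a root $\xi$ | $d\mu_{\xi k}\ge0$ | $-d\mu_{\xi i}\le0$ |
| $\infty$ | $-dq<0$ | $d\,(\sum_\xi\mu_{\xi i}-1)$ |
| any other value | $0$ | $0$ |

Hence the poles of $s$ are exactly the points where $\operatorname{res}\omega<0$. Among the remaining points, the zeros of $s$ are exactly those where $\operatorname{res}\chi>0$, and this residue is the order of the zero.

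The same description applies to $h$. Thus $s$ and $h$ have the same set of poles and the same zeros with multiplicities. In particular, they have the same degree.

At a common pole, their orders satisfy $dq=\hat d\hat q$. Summing over the poles and using equality of the degrees gives $q=\hat q$. Therefore $d=\hat d$ at every pole. The function $h/s$ is holomorphic on the compact surface $X$, so it equals a constant $\lambda'>0$.

Finally, $\hat\Gamma_i(\lambda's)=\Gamma_i(s)$ extends to all $s\ge0$ by analyticity. Differentiating at $0$ gives $\lambda'=\lambda$. ∎

*Proof of Theorem 1.* Suppose that output $k$ senses module $i$ and that outputs $i$ and $k$ agree on $\mathcal U_i$. Then $f_i$ and $\hat f_i$ vanish at the same inputs, namely where $Y_i=0$. At all other inputs, $(f_i,\hat f_i)$ belongs to

$$
S=\{(s,t)\in(0,\infty)^2:\ x(s)=\hat x(t),\ z(s)=\hat z(t)\}.
$$

Both $x$ and $\hat x$ have nonzero rational derivatives. They therefore have finitely many critical points and take each value finitely often. So only finitely many points of $S$ have $\hat x'(t)=0$.

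Near any other point of $S$, the equation $x(s)=\hat x(t)$ defines an analytic graph $t=h(s)$. Either the point is isolated in $S$, or $\hat z\circ h=z$ nearby. In the second case, Lemma 1 gives $t=\lambda s$. Hence only countably many points of $S$ lie off the line $t=\lambda s$.

It follows that the continuous function $\hat f_i-\lambda f_i$ takes countably many values, so it is constant. Since $f_i$ takes uncountably many values, this constant is zero. Evaluating at $u_i^*$ gives $\lambda=1$, and so $\hat f_i=f_i$. If output $j$ also agrees, then $\hat\Gamma_j=\Gamma_j$ on $f_i(U_i)$, and hence on $[0,\infty)$ by analyticity.

Conversely, suppose that no output senses module $i$. Let $\phi_{kj}(s)$ be the restriction of $\prod_r(P_r(y)/P_r(\mathbf 1))^{-\nu_{rk}}$ to the $j$th axis. Then $\phi_{kj}(1)=1$, and $\phi_{ki}\equiv1$ for $k\ne i$. The function $g=f_i\,\phi_{ii}(f_i)$ satisfies Assumption 1, because $s\phi_{ii}(s)$ is analytic and non-constant. For small $\epsilon>0$, define

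$$
\hat f_i=\frac{g}{1+\epsilon-\epsilon g},\qquad \hat f_j=f_j\quad(j\ne i),
$$

$$
\hat G_i=Y_i^*\,\frac{(1+\epsilon)y_i}{1+\epsilon y_i}\prod_{j\ne i}\phi_{ij}(y_j),
\qquad
\hat G_k=Y_k^*\,y_k\prod_{j\ne i}\phi_{kj}(y_j)\quad(k\ne i).
$$

This system has the form (2), and substitution shows that $\hat Y=Y$ on each $\mathcal U_j$. Since $g$ takes values other than $0$ and $1$, different values of $\epsilon$ give different functions $\hat f_i$. ∎

In model (3), every module is sensed. Its modules are thus identifiable among all systems (2), whereas [1] compares only systems of the form (1).

### B. Finitely Many Experiments

We now specialize to binding polynomials and bound their degrees.

**Assumption 2.** The polynomials $P_r$ have nonnegative coefficients, and $\prod_rP_r$ has degree at most $D$ in each variable.

For affine $P_r$, this says that each module loads at most $D$ resources. Model (3) has $D=1$.

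**Theorem 2.** *Let $\Sigma$ and $\hat\Sigma$ satisfy Assumption 2, and let output $k$ sense module $i$. Let $\mathcal V\subset\mathcal U_i$ contain $u^*$, and suppose that $f_i$ takes at least $7D^2$ distinct positive values on $\mathcal V$. If $\hat Y_i=Y_i$ and $\hat Y_k=Y_k$ on $\mathcal V$, then $\hat f_i=f_i$ on $\mathcal V$. Moreover, $\hat\Gamma_j=\Gamma_j$ on $[0,\infty)$ for every output $j$ that agrees on $\mathcal V$.*

Here $\Gamma_k$ is strictly decreasing. The hypothesis therefore asks for $7D^2$ distinct readings of $Y_k$ with $Y_i>0$. Once $\Gamma_k$ is known, any further reading on $\mathcal U_i$ gives $f_i(u_i)=\Gamma_k^{-1}(Y_k)$.

*Proof.* Put $N=7D^2$. Both $x$ and $\hat x$ are non-constant. By Assumption 2, they have positive derivatives on $(0,\infty)$ and tend to infinity. The functions

$$
Z=z\circ x^{-1},\qquad \hat Z=\hat z\circ\hat x^{-1}
$$

are analytic on a common half-line and agree at $N$ of its points. Their derivatives satisfy $Z'\circ x=\rho$ and $Z''\circ x=\sigma$, where $\sigma=\rho'/x'$, and likewise with hats.

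Let $\Pi=\prod_rp_r$. Write $x'=Q/\Pi$ and $z'=T/(s\Pi)$, with $\deg Q\le D-1$ and $\deg T\le D$. Then

$$
\rho=\frac{T}{sQ},\qquad
\sigma=\frac{W\Pi}{s^2Q^3},\qquad
W=T'\,sQ-T\,(sQ)'.
$$

The polynomial $W$ is nonzero because $\rho$ is non-constant. Its terms of degree $2D-1$ cancel, so $\deg W\le2D-2$. Hence $Z''$ has at most $2D-2$ zeros, and so does $\hat Z''$.

Consider the equations

$$
\rho(s)=\hat\rho(t),\qquad \sigma(s)=\hat\sigma(t). \tag{8}
$$

The displayed denominators do not vanish for $s,t>0$. After clearing them, the equations have bidegrees at most $(D,D)$ and $(3D-1,3D-1)$. Removing any common factor and applying Bézout's theorem on $\mathbb P^1\times\mathbb P^1$ shows that they have at most $2D(3D-1)$ isolated complex solutions.

Suppose that $Z\not\equiv\hat Z$. Since the two functions agree somewhere, $Z'\not\equiv\hat Z'$. Rolle's theorem gives $N-1$ zeros of $Z'-\hat Z'$, which bound $N-2$ disjoint open intervals. At most $4D-4$ of these intervals contain a zero of $Z''\hat Z''$.

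On any remaining interval $J$, the functions $Z'$ and $\hat Z'$ are strictly monotone and have the same endpoint values. Their inverses $\psi$ and $\hat\psi$ thus have the same domain and agree at its endpoints. By Rolle's theorem, $\psi'(v)=\hat\psi'(v)$ at an interior point $v$. Consequently,

$$
s=x^{-1}(\psi(v)),\qquad t=\hat x^{-1}(\hat\psi(v))
$$

solve (8), and $x(s)\in J$.

This solution is isolated. Indeed, $\rho'(s)$ and $\hat\rho'(t)$ are nonzero, so the first equation of (8) locally defines a complex curve parametrized by $v$. If the solution were not isolated, the second equation would hold identically on this curve. Analyticity would give $\psi'\equiv\hat\psi'$, then $\psi\equiv\hat\psi$, and finally $Z'\equiv\hat Z'$, which is excluded.

Different intervals give different solutions. Therefore

$$
N\le 2+(4D-4)+2D(3D-1)=6D^2+2D-2<7D^2,
$$

a contradiction. So $Z\equiv\hat Z$.

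Apply Lemma 1 to $h=\hat x^{-1}\circ x$ near $s=1$. Since $u^*\in\mathcal V$, we have $h(1)=1$, and hence $h(s)=s$. Thus $\hat x=x$ and $\hat z=z$ everywhere. Injectivity of $x$ gives $\hat f_i=f_i$ on $\mathcal V$.

If another output $j$ agrees on $\mathcal V$, then $\hat\gamma_j-\gamma_j$ has $N$ positive zeros. Its derivative is rational with numerator of degree less than $2D$. Since $N-1\ge2D$, the difference vanishes identically. ∎

### C. Error Bounds

Let $\mathcal M(D,K)$ be the set of systems satisfying Assumption 2 that can be written with non-constant $P_r$ such that:

- $P_r(0)=1$ and $1/K\le\theta_k\le K$;
- all coefficients of the $P_r$, all exponents, and all functions $f_j$ are at most $K$.

Unlike [1, Theorem 2], we impose no Lipschitz bound on the modules. For two systems in this class, define the output error and the recovery error by

$$
\delta=\sup_{\mathcal U_i}|\hat Y-Y|,\qquad
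\mathcal E=\|\hat f_i-f_i\|_\infty+\max_{0\le s\le K}|\hat\Gamma(s)-\Gamma(s)|.
$$

If the measurement error and the fitting residual are each at most $\epsilon$ on $\mathcal U_i$, then $\delta\le2\epsilon$.

We call a sensed module *regular* if the vector $\gamma'$ in (7) has exactly $D$ distinct poles in $\mathbb C\setminus\{0\}$ and does not vanish at any point of $\mathbb C$.

**Theorem 3.** *Let $\Sigma\in\mathcal M(D,K)$, and suppose that some $Y_k$, $k\ne i$, varies by at least $1/K$ on $\mathcal U_i$.*

*(a) There are $C,\alpha>0$, depending only on $n,D,K$, such that $\mathcal E\le C\delta^\alpha$ for all $\hat\Sigma\in\mathcal M(D,K)$.*

*(b) If module $i$ is regular, then $\mathcal E\le C'\delta$ for all $\hat\Sigma\in\mathcal M(D,K)$, where $C'$ may also depend on $\Sigma$.*

*Proof.* (a) We use the Łojasiewicz inequality [16, Theorem 6.4] in the following form. Let $E$ and $H$ be real analytic near a compact semianalytic set $B$, and suppose that $E=0$ implies $H=0$ on $B$. Then $|H|\le C|E|^\alpha$ on $B$ for some $C,\alpha>0$.

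There are at most $nD$ factors $P_r$. Prescribing degree bounds for each factor covers the composition maps of $\mathcal M(D,K)$ by finitely many compact parameter boxes. On each box, $\Gamma(s)$ is jointly analytic in the parameters and in $s\ge0$.

In particular, the functions $\Gamma_k$ are uniformly Lipschitz on $[0,K]$. The length of $f_i(U_i)$ is therefore bounded below in terms of $n,D,K$. Put $N=7D^2$. For a fixed small $\ell>0$ and one choice of sign, $f_i(U_i)$ contains the positive points $s_l=1\pm(l-1)\ell$, $1\le l\le N$.

Fix this sign and a pair of parameter boxes. Let $B$ consist of the parameters of $\Gamma$ and $\hat\Gamma$, subject to $\Gamma_k(0)-\Gamma_k(K)\ge1/K$, together with variables $t_2,\dots,t_N,s,t,s'\in[0,K]$. With $t_1=1$, define

$$
E=\sum_{l=1}^N|\hat\Gamma(t_l)-\Gamma(s_l)|^2+|\hat\Gamma(t)-\Gamma(s)|^2,
\qquad
H=(t-s)^2+|\hat\Gamma(s')-\Gamma(s')|^2.
$$

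The proof of Theorem 2 uses only the sampled activities. Hence $E=0$ implies $\hat\Gamma=\Gamma$. Injectivity of $\Gamma_k$ then gives $t=s$, so $H=0$.

Now let $t_l$ be the value of $\hat f_i$ at an input where $f_i=s_l$, using $u_i^*$ for $l=1$. Take $(s,t)=(f_i(u_i),\hat f_i(u_i))$. Then $E\le(N+1)\delta^2$ for all $u_i$ and $s'$, and the inequality gives $\mathcal E\le C\delta^\alpha$. There are finitely many choices of sign and boxes, and $\delta$ is bounded, so the constants can be chosen uniformly.

(b) Suppose that $\mathcal E/\delta\to\infty$ along a sequence of candidates. Since $\mathcal E$ is bounded, $\delta\to0$. Part (a) then gives $\mathcal E\to0$. Pass to a subsequence whose parameters converge in one box. The limiting map has axis restriction $\Gamma$.

Let $\xi_1,\dots,\xi_D$ be the nonzero poles of $\gamma'$. Using principal logarithms, write

$$
\gamma(s)=b+\mathbf e_i\log s-\sum_{l=1}^D\mu_l\log(s-\xi_l),
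\qquad \beta=(b,\mu_1,\dots,\mu_D,\xi_1,\dots,\xi_D).
$$

The limit of $\prod_r\hat p_r$ is a nonzero polynomial of degree at most $D$ that vanishes at every $\xi_l$. These roots are therefore simple, and each belongs to exactly one factor, whose limiting exponent vector is $\mu_l$. By continuity of simple roots, $\hat\gamma$ eventually has the same form as $\gamma$, with $\hat\beta\to\beta$.

Put $\eta=|\hat\beta-\beta|$, so that $\max_{[0,K]}|\hat\Gamma-\Gamma|=O(\eta)$. The curve $\Gamma$ is injective on $[0,K]$. Its derivative never vanishes, since $\Gamma_k'(s)<0$ for $s>0$ and $\Gamma_i'(0)>0$. Its inverse is thus Lipschitz, which gives $\mathcal E=O(\delta+\eta)$. It follows that $\delta=o(\eta)$ and $\mathcal E=O(\eta)$.

Along a further subsequence, $(\hat\beta-\beta)/\eta\to\dot\beta\ne0$. The corresponding variation of $\gamma$ is

$$
\dot\gamma(s)=\dot b-\sum_l\dot\mu_l\log(s-\xi_l)+\sum_l\frac{\mu_l\dot\xi_l}{s-\xi_l}.
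$$

At a fixed input with $s=f_i(u_i)>0$, we have $\hat\gamma(\hat f_i(u_i))-\gamma(s)=O(\delta)$. Expanding and dividing by $\eta$ gives

$$
\dot\gamma(s)+\gamma'(s)\,\frac{\hat f_i(u_i)-s}{\eta}\longrightarrow0.
$$

Thus $\dot\gamma(1)=0$, and all $2\times2$ minors of $(\dot\gamma,\gamma')$ vanish on an interval.

Continue these minors analytically around $\xi_l$. This changes $\dot\gamma$ by a nonzero scalar multiple of $\dot\mu_l$, so $\dot\mu_l$ is parallel to $\gamma'(s)$ for every $s$ in the interval. The direction of $\gamma'$ is not constant, because $\rho$ is not constant. Hence every $\dot\mu_l$ is zero.

We now have $\dot\gamma=v\gamma'$ for a scalar rational function $v$. It has no pole away from $0,\xi_1,\dots,\xi_D$, since $\gamma'$ does not vanish. At these points, $\gamma'$ has a simple pole and $\dot\gamma$ has at most a simple pole. So $v$ is a polynomial. Moreover, $v(0)=0$, since $\dot\gamma$ is finite at $0$.

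At infinity, $\dot\gamma$ is bounded and $\gamma_k'\sim-q/s$. Thus $v$ is a multiple of $s$, and $\dot\gamma(1)=0$ forces $v=0$. Since every $\mu_l\ne0$, we obtain $\dot\xi_l=0$ and $\dot b=0$. This contradicts $\dot\beta\ne0$. ∎

Every module of (3) is regular with $D=1$, because $\gamma_k'=-1/(s-\xi)$. Also, $c_i=1-\Gamma_k(1)/\Gamma_k(0)$. By (4), the errors in the functions and gains of (1) are therefore linear in the output error.

More generally, if $\prod_rp_r$ has $D$ simple roots, regularity holds for almost all positive exponents. Indeed, the exponents $(\nu_{rk})_r$ determine the finitely many zeros of $\gamma_k'$. At each such zero $s\ne0$, the value $\gamma_i'(s)$ is an affine function of $(\nu_{ri})_r$ with nonzero constant term $1/s$.

The next result shows that allowing superfluous resources costs stability, even when the true system has only one.

**Proposition 2.** *Let $\Sigma$ have the form (3), with all $c_j>0$ and $\sum_jc_j<1$. There are $K,C,\tau_0>0$ such that, for every $D\ge1$ and $0<\tau\le\tau_0$, some $\hat\Sigma\in\mathcal M(D,K)$ satisfies*

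$$
\sup_{\mathcal U}|\hat Y-Y|\le CD\tau^{2D},\qquad
\|\hat f_1-f_1\|_\infty\ge\tau^2/C.
$$

*Hence, for large $K$, the exponent in Theorem 3(a) is at most $1/D$. Without a bound on $D$, recovery is not continuous.*

*Proof.* Put $a=1/c_1-1$ and take $\tau_0\le1/2$. For $s\ge0$, define

$$
\kappa(s)=\frac{\tau a}{s+a}\le\tau,\qquad
h(s)=s\,(1-\tau\kappa(s)),\qquad
b(\varphi)=a(1-2\tau\cos\varphi+\tau^2).
$$

Direct expansion gives $h(s)+b(\varphi)=(s+a)(1-2\kappa\cos\varphi+\kappa^2)$. Therefore

$$
L(s,\varphi):=\log\big(h(s)+b(\varphi)\big)
=\log(s+a)-2\sum_{m\ge1}\frac{\kappa^m\cos m\varphi}{m}.
$$

Let

$$
w(\varphi)=\sum_{l\ge0}\tau^l\cos l\varphi
=\frac{1-\tau\cos\varphi}{1-2\tau\cos\varphi+\tau^2}\in(0,2].
$$

By orthogonality of the cosines, the means over $\varphi\in[0,\pi]$ are

$$
\langle w\rangle=1,\qquad
\langle L\rangle=\log(s+a),\qquad
\langle wL\rangle=\log(s+a)+\log(1-\tau\kappa(s)). \tag{9}
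$$

Averaging over the nodes $\varphi_r=(2r-1)\pi/(2D)$, $1\le r\le D$, gives the exact mean of every cosine polynomial of degree less than $2D$. In each of $w$, $L$, and $wL$, the terms with total summation index $j\ge1$ form a cosine polynomial of degree at most $j$ and size $O(j\tau^j)$. The nodal averages thus differ from (9) by $O(D\tau^{2D})$. The implied constant is uniform in $D$, $\tau$, and $s\in f_1(U_1)$.

Set $\hat f_1=h(f_1)/h(1)$ and $\hat f_j=f_j$ for $j\ge2$. Define

$$
\hat G_k(y)=Y_k^*y_k\prod_{r=1}^D
\Big(1+\frac{h(1)(y_1-1)}{h(1)+b(\varphi_r)}+\sum_{j\ge2}c_j(y_j-1)\Big)^{-\hat\nu_{rk}},
$$

with $\hat\nu_{r1}=w(\varphi_r)/D$ and $\hat\nu_{rk}=1/D$ for $k\ge2$. As $\tau\to0$, the coefficient of $y_1-1$ tends to $c_1$ uniformly in $r$ and $D$. Also, $\sum_r\hat\nu_{rk}\le2$. For small $\tau_0$, this system therefore belongs to $\mathcal M(D,K)$ with $K$ independent of $D$ and $\tau$.

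On $\mathcal U_1$, with $s=f_1(u_1)$, the logarithm of the $r$th bracket is $L(s,\varphi_r)-L(1,\varphi_r)$. By (9), up to factors $\exp(O(D\tau^{2D}))$,

$$
\hat Y_1=Y_1^*\,\frac{s(1+a)}{s+a},\qquad
\hat Y_k=Y_k^*\,\frac{1+a}{s+a}\quad(k\ge2).
$$

These are the true outputs. On $\mathcal U_j$ with $j\ge2$, every bracket equals the true denominator, and the exponents sum to $1+O(D\tau^{2D})$. This proves the first bound. The second follows from

$$
\frac{h(s)}{h(1)}-s
=\frac{\tau^2a\,s(s-1)}{(1+a)(s+a)(1-\tau\kappa(1))},
$$

evaluated at a fixed $s\in f_1(U_1)\setminus\{0,1\}$.

The final claims follow by letting $\tau\to0$ with $D$ fixed, and $D\to\infty$ with $\tau$ fixed. ∎

### D. Prediction Outside the Training Set

Suppose now that the $P_r$ are affine with nonnegative coefficients. After merging equal factors and removing trivial ones, (2) becomes

$$
G_k(y)=Y_k^*y_k\prod_{r=1}^R\big(1+c_r\cdot(y-\mathbf 1)\big)^{-\nu_{rk}}. \tag{10}
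$$

Here the $\nu_r$ are nonzero, and the $c_r\in[0,1)^n$ are distinct and nonzero, with $\sum_ic_{ri}<1$. The entry $c_{ri}$ is the fraction of resource $r$ held by module $i$ at the reference input.

Uni-modular data alone do not always determine $G$. Replacing a factor of (10) by $\prod_i(1+c_{ri}(y_i-1))$ leaves those data unchanged. Either of the following conditions removes the ambiguity.

**Theorem 4.** *Let $\Sigma$ and $\hat\Sigma$ have the form (10). Suppose that every module is sensed and that $\hat Y=Y$ on $\mathcal U$. Then $\hat G=G$, and the outputs agree at all input combinations, in each of the following cases.*

*(a) We have $\hat R\le R$, the vectors $\nu_r$ are distinct, and for each $i$ the numbers $c_{1i},\dots,c_{Ri}$ are positive and distinct.*

*(b) The outputs also agree at $R+\hat R$ distinct interior points of a suitable segment in activity space. The segment can be chosen from the data on $\mathcal U$, and the points on it are arbitrary.*

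*Proof.* By Theorem 1, the modules and all axis restrictions agree. Comparing residues in (7) at $s=1-1/a$ gives

$$
\sum_{r:\,c_{ri}=a}\nu_r=\sum_{r:\,\hat c_{ri}=a}\hat\nu_r
\qquad\text{for all $i$ and all }a\in(0,1). \tag{11}
$$

(a) For each $i$, all $R$ values $c_{ri}$ must occur among the $\hat c_{ri}$. Hence $\hat R=R$, and (11) gives a bijection between the resources that preserves $c_{ri}$ and $\nu_r$. Since the $\nu_r$ are distinct, this bijection does not depend on $i$. Thus $\hat G=G$.

(b) Let $\mathcal C_i$ consist of $0$ and the values $a$ for which (11) is nonzero. The finite grid $\mathcal C=\prod_i\mathcal C_i$ is determined by the data. As the exponents are nonnegative, it contains every $c_r$ and every $\hat c_r$.

Choose $v$ so that $\mathbf 1+v\in\prod_if_i(U_i)$ and $c\mapsto c\cdot v$ is injective on $\mathcal C$. This is possible because the box has nonempty interior and only finitely many hyperplanes are excluded. The segment is $y=\mathbf 1+tv$, $0\le t\le1$. Its points can be realized by inputs, since the $f_i$ are known and continuous.

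For $0\le t<1$,

$$
\log(\hat G_k/G_k)=\sum_c m_c\log(1+t\,c\cdot v),
$$

where $c$ runs over the distinct vectors among the $c_r$ and $\hat c_r$, and $m_c$ is the difference of the corresponding exponents. This function vanishes at $t=0$ and at $R+\hat R$ further points. Its derivative therefore has at least $R+\hat R$ zeros. The derivative is rational with numerator of degree less than $R+\hat R$, so it vanishes identically.

The numbers $c\cdot v$ are distinct and nonzero, so the terms have distinct poles. Every $m_c$ is therefore zero. This holds for each $k$, and hence $\hat G=G$. ∎

**Example, continued.** For (6), we have $c_1=(1/3,1/3)$, $c_2=(1/2,1/4)$, $\nu_1=(1,1)$, and $\nu_2=(0,1)$. Both modules are sensed, so both are identifiable. The nonzero poles of $\gamma'$ are $-2,-1$ on the first axis and $-2,-3$ on the second. On these axes, $\gamma_1'$ equals $2/(s(s+2))$ and $-1/(s+2)$, respectively, and never vanishes. Both modules are thus regular with $D=2$, and their recovery is Lipschitz stable. By Theorem 4(a), any model (10) with at most two resources that fits the uni-modular data predicts every input combination correctly.

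## V. Conclusion

Within the class (2), identifying a module from one-at-a-time experiments requires no knowledge of the resources it shares. It is necessary and sufficient that another output respond to it. For binding polynomials, a degree bound yields finite experiments and quantitative error bounds, and some such bound is needed for stability. The results apply to any continuous nonnegative representation of the modules, including neural networks, but they do not address convergence of training.

We have not determined the best Hölder exponent, or whether $7D^2$ can be replaced by a bound linear in $D$. Coupled conservation laws, such as those created by long-lived complexes of several resources, generally fall outside (2) and remain to be studied.
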